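\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\td}{\tilde{d}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\TV}{\mathrm{TV}}

\title{Sharp Limitations of Encoder-Decoder GAN Architectures,\\ With or Without Added Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder-decoder GANs such as BiGAN and ALI train an encoder together with the generator, in the hope of obtaining useful features and avoiding mode collapse. Arora, Risteski and Zhang showed that the objective guarantees neither, provided some pixels of the data have been overwritten by independent Gaussian noise. Their encoder reads off this noise, and their generator memorizes a number of images nearly linear in the discriminator size $p$.

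This paper strengthens their theorem in two ways. (a) We reduce the number of memorized images to the optimum, up to an absolute constant and in all parameters simultaneously. The factor $\log^2(p/\epsilon)$ disappears, and for fixed $p$ the dependence on the error is $\epsilon^{-2p/(p+2)}$. (b) We remove the added noise. The conclusion holds for every distribution with a density. If the discriminator is Lipschitz in the code, it also holds for every atomless distribution of bounded images, and for discrete ones with enough entropy. In each case the encoder is a ReLU network whose size does not depend on $p$, and the discriminator is allowed to compute it.
\end{abstract}

\section{Introduction}

A Generative Adversarial Network \citep{goodfellow} judges a generator by whether a discriminator can tell its samples from real data. How much this certifies depends on the size of the discriminator. \citet{aglmz} proved that discriminators with $p$ parameters are fooled to within $\epsilon$ by a distribution on $\tilde O(p/\epsilon^2)$ images, so a small objective is compatible with severe mode collapse. BiGAN \citep{donahue} and ALI \citep{dumoulin} add an encoder and show the discriminator (image, code) pairs. One might expect this richer test to exclude collapsed generators and to force the codes to describe the images.

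\citet{arz} refuted this expectation for \emph{noised} images, in which $\td$ pixels are replaced by an independent sample from the $\td$-dimensional code distribution (see also \citealp{arz18}). Their encoder returns these pixels. Their generator pastes the code into one of
\begin{equation}\label{e:old}
\frac{p\Delta^2\log^2(p\Delta LL_\phi/\epsilon)}{\epsilon^2}
\end{equation}
memorized images, where $\Delta,L,L_\phi$ are range and Lipschitz constants recalled below. Two questions remain. The first is whether \eqref{e:old} is the right amount of collapse. The second is whether the failure is an artifact of the noise model, which plants a perfect and useless code in every image. A footnote of their paper suggests assuming instead that a small net can extract random bits from natural images, but does not establish that such a net exists.

To our knowledge, later work has answered neither question. \citet{liu} and \citet{chakraborty} prove positive error bounds for bidirectional GANs with sufficiently rich discriminators. \citet{chen} show, under a cryptographic assumption and for particular targets, that small generators can fool polynomial-size discriminators; their setting has no encoder. \citet{alice} discuss the non-identifiability of the ALI solution. On the empirical side, \citet{chu} found that CycleGAN hides information in imperceptible perturbations of ordinary images, which suggests that planted noise should not be needed.

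We answer both questions. We determine the optimal replacement for \eqref{e:old}, with a matching lower bound, and we construct small encoders that extract content-independent Gaussian noise from data to which none was added. The generator is obtained by discrepancy minimization instead of random sampling. The encoders combine low-order digits or hashing with a logarithmic-size implementation of the Box--Muller transform.

\section{Preliminaries}

Let $\mu$ be the image distribution on $\R^d$ and let $\nu=N(0,I_{\td})$ be the code distribution, with $\td<d$. (Other variances follow by rescaling the code.) The measuring function $\phi$ is $L_\phi$-Lipschitz with values in $[-\Delta,\Delta]$, where $\Delta\ge1$. A \emph{$(p,L)$-class} is a family of Borel discriminators $D_\theta(x,z)$, indexed by a subset $\Theta$ of the Euclidean unit ball of $\R^p$, such that $|D_\theta(x,z)-D_{\theta'}(x,z)|\le L\|\theta-\theta'\|_2$. This is the discriminator model of \citet{aglmz,arz}. Writing $f_\theta=\phi\circ D_\theta$, the BiGAN objective of a generator $G$ and an encoder $E$ is
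\[
\val(G,E)=\sup_{\theta\in\Theta}\Big|\E_{x\sim\mu}f_\theta(x,E(x))-\E_{z\sim\nu}f_\theta(G(z),z)\Big| .
\]
A \emph{ReLU network} is an acyclic circuit of affine and ReLU units, in which connections may skip layers. Its \emph{size} is the number of non-zero weights and biases; their magnitudes are unrestricted.

Mode collapse needs some care here, because the discriminator may be able to compute $E$. Suppose $G$ takes only $m$ values, $\td\ge2$ and $\phi$ is the identity. A unit ball has $\nu$-measure at most $2^{-\td/2}$, so the discriminator $\min\{1,\|E(x)-z\|_2\}$ has advantage at least $1-m2^{-\td/2}$. The ``support'' in the theorem of \citet{arz} therefore counts memorized images, disregarding the pixels that carry the code. We make this convention explicit.

A \emph{content map} is a Borel map $c:\R^d\to\R^d$ recording what we care about in an image. It may erase a few pixels, round pixel values, or list semantic labels. Let $P$ be the law of $c(x)$ for $x\sim\mu$.
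\begin{itemize}
\item $G$ has \emph{at most $m$ modes} if $c(G(z))$ lies in a set of $m$ points for $\nu$-almost every $z$.
\item $E$ is \emph{$\epsilon$-white} if the law of $(c(x),E(x))$ is within total variation distance $\epsilon$ of $P\otimes\nu'$, for some $\nu'$ within $1$-Wasserstein distance $\epsilon$ of $\nu$.
\end{itemize}
White codes are useless as features. For any label determined by the content, the accuracy of any predictor based on $E(x)$ exceeds that of the best constant guess by at most $\epsilon$.

Finally, we measure the randomness that remains in an image once its content is known by
\[
\kappa(r)=\Pr\big[\|x-x'\|_\infty<r\big],
\]
where $y\sim P$ and $x,x'$ are independent samples from $\mu$ conditioned on having content $y$.

\section{Sharp Limitations of Encoder-Decoder GAN Architectures}

The tradeoff between the number of modes and the objective is governed by
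\[
\cR(m)=\sqrt{\frac pm\,\log\big(1+\Lambda^2m^{-2/p}\big)},\qquad\text{where }\Lambda=\frac{LL_\phi}{\Delta}>0 .
\]

\begin{theorem}[Main]\label{t:main}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$. In each setting below there is an $\epsilon$-white ReLU encoder $E$ of the stated size such that, for every $(p,L)$-class and every integer $m\ge128$ with $C\Delta\cR(m)\le\epsilon$, some generator $G$ with at most $m$ modes satisfies
\[
\val(G,E)\le\epsilon .
\]
\begin{enumerate}
\item[(a)] \emph{Noised images.} Under $\mu$, some $\td$ pixels have law $\nu$ and are independent of the others, and $c$ sets these pixels to zero. The encoder has size $\td$.
\item[(b)] \emph{Images with a density.} Under $\mu$, some $\td$ pixels have a joint conditional density given the others, as is the case whenever $\mu$ has a density. The map $c$ rounds these pixels down to multiples of $1/M$, for any integer $M\ge M_0(\mu,\epsilon/\Delta)$. The encoder has size at most $C\td\log(2\td M\Delta/\epsilon)$.
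\item[(c)] \emph{General images.} The distribution $\mu$ on $[0,1]^d$ and the map $c$ satisfy $\kappa(r)\le e^{-C\td\ell}$ for some $r\in(0,1]$, where $\ell=\log(2\td(\Delta+KL_\phi)/\epsilon)$, and only classes of discriminators that are $K$-Lipschitz in $z$ are considered. The encoder has size at most $C(d+\td\ell+\log(1/r))$.
\end{enumerate}
\end{theorem}

Setting (a) is that of \citet{arz}. Using either $m^{-2/p}\le1$ or $\log(1+t)\le t$, we see that \eqref{e:old} can be replaced by
\[
m=O\left(1+\min\left\{\frac{p\Delta^2}{\epsilon^2}\log(1+\Lambda^2),\ \ p\Big(\frac{LL_\phi}{\epsilon}\Big)^{\frac{2p}{p+2}}\right\}\right).
\]
The first term is the relevant one for large discriminators, and the second at high accuracy. In all three settings $E$ is chosen before the class, and nothing is assumed about the dependence of the discriminator on $x$. One may even give it $E(x)$ as a free extra input.

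\medskip
\noindent{\em The assumptions on the data:} Setting (b) adds no assumption on the discriminators. Two outputs in the same mode agree in all but $\td$ pixels, and in those to within $1/M$. In setting (c), if $\mu$ is atomless and $c$ takes countably many values, then $\kappa(r)\to0$ as $r\to0$, so the hypothesis always holds. This covers data on manifolds of any positive dimension, even below $\td$. For $8$-bit images take $r=1/255$. If no image has probability above $2^{-h}$ and $c$ takes at most $2^{h'}$ values, then $\kappa(r)\le2^{h'-h}$. So the content may use up all but $O(\td\ell)$ bits of the min-entropy, and the encoder has size $O(d+\td\ell)$.

Some regularity in $z$ is necessary in (c). If $\mu$ lives on a segment and $\td\ge2$, the codes of a ReLU encoder lie in a $\nu$-null set, whose indicator is a perfect discriminator. A feedforward net with bounded weights and Lipschitz activations is Lipschitz in $z$, and $K$ enters only logarithmically. If the discriminators are also Lipschitz in the image, the support can be made literally finite.

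\begin{cor}\label{c:finite}
Let $\mu$ be any atomless distribution on $[0,1]^d$, and consider only discriminators that are $K$-Lipschitz in both $x$ and $z$. Then Theorem~\ref{t:main}(c) holds, with $c$ the rounding to a sufficiently fine grid, for a generator that takes at most $m$ values.
\end{cor}

Neither the number of modes nor the encoder size in (c) can be improved by more than a constant factor.

\begin{theorem}[Optimality]\label{t:lower}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $m\ge p$, and let $\mu$ and $c$ be such that no content has probability above $1/(6m)$. Let $\phi(s)=L_\phi s$ on $[-\Delta/L_\phi,\Delta/L_\phi]$. There is a $(p,L)$-class, ignoring $z$, for which every $E$ and every $G$ with at most $m$ modes satisfy $\val(G,E)\ge c_0\Delta\min\{1,\cR(m)\}$.
\item[(ii)] Let $\td\ge2$, $K\ge1$, $\epsilon\le1/8$, and let $\phi$ be the identity on $[0,1]$. There is a distribution $\mu$ on $[0,1]^d$, with $\kappa(r)\le2r$ for constant $c$, such that every ReLU encoder satisfying the conclusion of Theorem~\ref{t:main}(c) has size at least $c_0(d+\td\log(\td K/\epsilon))$.
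\end{enumerate}
\end{theorem}

\subsection{Proof Sketch, Theorem~\ref{t:main}}

Complete proofs are in the appendix. We first find an encoder and a random generator $S(\omega,\cdot)$ with a \emph{single} mode that fool every discriminator on average over the seed $\omega$. We then combine a few seeds into one generator.

\begin{itemize}
\item {\em Encoder $E$:} In setting (b), the low-order digits of the pixels are nearly uniform and nearly independent of the content. In setting (c), the same is true of the digits of $\langle a,x\rangle+b \bmod 1$ for suitable $a,b$, by the argument of the leftover hash lemma \citep{ill}. The bits are made Gaussian by the transform of \citet{bm}. The closest earlier work on this step is by \citet{bt}, who convert between uniform and Gaussian noise, also via Box--Muller, with nets of polylogarithmic size. We reach logarithmic size per coordinate with digit-by-digit arithmetic in the style of \citet{volder}. Our removal of step functions and the piece counting in Theorem~\ref{t:lower}(ii) follow \citet{bt}.

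\item {\em Generator $G$:} We start from a very large weighted set of seeds and repeatedly shift weight so that a constant fraction of them drop out. The shift is a partial coloring \citep{lm}, constrained along a hierarchy of nets of $\Theta$. Chaining partial colorings is a technique of \citet{matousek}, and deriving sparse approximations from colorings is also well established \citep{mww,rr}. Finally, as in \citet{arz}, we cut the code space into blocks of equal measure and give each block a seed. The number of blocks still comes from a sampling argument, but many blocks now share a seed.
\end{itemize}

\section{Conclusions}

Collapsed generators with meaningless codes nearly optimize the encoder-decoder objective without any planted noise: the entropy of the data suffices. Moreover, the function $\cR$ describes, up to constants, how many modes a $(p,L)$-class can force. The class attaining this bound ignores the code, so in this worst-case sense the encoder gains at most a constant factor.

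Our results concern the objective, and say nothing about which solutions training finds. The scales $M_0$ and $r$ depend on the data. The class in Theorem~\ref{t:lower}(i) is built for the purpose, and a particular architecture may permit more collapse. The generators in settings (a) and (b) and in Corollary~\ref{c:finite} have small ReLU implementations (Theorem~\ref{t:rep}), but we claim no such bound for general $\mu$ in setting (c).

\newpage
\appendix
\section{Technical proofs}

All implicit constants are absolute. By the usual volume argument, $\Theta$ contains an $\eta$-net of size at most $(1+2/\eta)^p$, and one point suffices if $\eta\ge2$. We put
\[
n_0=\Big\lceil C_0\,\frac{p\Delta^2}{\epsilon^2}\log\Big(2+\frac{LL_\phi}{\epsilon}\Big)\Big\rceil
\]
for a large absolute constant $C_0$. We first note that the main theorem carries over to finite samples.

\begin{cor}[Finite samples]
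Fix $G,E$ from Theorem~\ref{t:main}, and replace $\mu$ and $\nu$ by the empirical measures of at least $n_0$ independent samples each. With probability at least $1-e^{-p}$, the objective is at most $2\epsilon$.
\end{cor}
\begin{proof}
By Hoeffding's inequality and a union bound, with this probability both empirical means are within $\epsilon/4$ of their expectations on an $\epsilon/(8LL_\phi)$-net of $\Theta$. They are then within $\epsilon/2$ on all of $\Theta$.
\end{proof}

\subsection{Proof of the main claim}

We use Theorem~4 of \citet{lm} with starting point $0$. It is stated there for finitely many vectors, and with $|\chi_i|\ge1-\delta$ for arbitrarily small $\delta$. The form below follows by compactness of the cube.

\begin{lemma}[Lovett--Meka]\label{l:lm}
Let $v_j\in\R^k$ and $\lambda_j\ge0$ be countably many vectors and thresholds with $\sum_je^{-\lambda_j^2/16}\le k/16$. Then some $\chi\in[-1,1]^k$ has at least $k/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle\chi,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.
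\end{lemma}

\begin{lemma}[Few seeds suffice]\label{l:quad}
Let $h_\theta$, $\theta\in\Theta$, be measurable functions on a probability space with $|h_\theta|\le1$ and $|h_\theta-h_{\theta'}|\le\Lambda\|\theta-\theta'\|_2$. For every $m\ge128$ there are points $\omega_1,\dots,\omega_m$ and a probability vector $w$ with
\[
\sup_\theta\Big|\E h_\theta-\sum_iw_ih_\theta(\omega_i)\Big|=O(\cR(m)).
\]
\end{lemma}
\begin{proof}
Consider a probability measure with $n>128$ atoms $\omega_i$ of weights $w_i$. We show how to remove $n/8$ atoms while changing each mean by $O(\cR(n))$.

Let $I=\{i:w_i\le2/n\}$, so that $|I|\ge n/2$, and let $v_\theta=(w_ih_\theta(\omega_i))_{i\in I}$. Then
\[
\|v_\theta\|_2\le 2/\sqrt n,\qquad\|v_\theta-v_{\theta'}\|_2\le2\Lambda\|\theta-\theta'\|_2/\sqrt n .
\]
Put $t=\Lambda n^{-1/p}$ and $T=\max\{1,t\}$. Let $\rho=1/\Lambda$ if $t\ge1$, and $\rho=512n^{-1/p}$ if $t<1$. For $j\ge0$ let $N_j$ be a smallest $2^{-j}\rho$-net in $\Theta$. In both cases $1/\rho\le n^{1/p}T$, so $|N_j|\le n(2^{j+2}T)^p$. Set
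\[
\lambda_j=4\sqrt{\log\big(2^{j+8}(2^{j+2}T)^p\big)}=O\Big(\sqrt{p(j+1)(1+\log T)}\Big),
\]
which gives $\sum_j|N_j|e^{-\lambda_j^2/16}\le n/128$. If $t<1$, reset $\lambda_0=0$. This adds at most $|N_0|\le\max\{1,(4/\rho)^p\}\le n/128$ to the sum.

Apply Lemma~\ref{l:lm} to the following vectors:
\begin{itemize}
\item $(w_i)_{i\in I}$, with threshold $0$;
\item $v_\theta$ for $\theta\in N_0$, with threshold $\lambda_0$;
\item $v_\theta-v_{\theta'}$ for $j\ge1$ and $\theta\in N_j$, where $\theta'$ is a nearest point of $N_{j-1}$, with threshold $\lambda_j$.
\end{itemize}
The hypothesis holds because $1+2n/128\le n/32\le|I|/16$. By telescoping, the resulting $\chi$ satisfies
\[
|\langle\chi,v_\theta\rangle|\le\frac2{\sqrt n}\Big(\lambda_0+\Lambda\rho\sum_{j\ge1}2^{1-j}\lambda_j\Big)
\]
on $\bigcup_jN_j$, and hence on $\Theta$ by continuity. The right side is $O(\sqrt{p(1+\log t)/n})$ if $t\ge1$ and $O(t\sqrt{p/n})$ if $t<1$. In both cases it is $O(\cR(n))$. After possibly negating $\chi$, at least $n/8$ of its coordinates equal $-1$. Replace $w_i$ by $w_i(1+\chi_i)$ for $i\in I$. The weights remain non-negative, their sum remains $1$, and at least $n/8$ of them vanish.

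By the law of large numbers on a fine net of $\Theta$, some finitely supported measure has error at most $\cR(m)$. Starting from it, repeat the step until at most $m$ atoms remain. The sizes $n$ at which the step is applied exceed $m$ and decrease geometrically. Since $\sqrt n\,\cR(n)$ is decreasing, the errors sum to $O(\cR(m))$.
\end{proof}

A \emph{single-mode family} is a measurable map $S(\omega,z)\in\R^d$, with a random seed $\omega$ independent of $z\sim\nu$, such that for almost every $\omega$ the content $c(S(\omega,z))$ is almost surely constant in $z$. Let $B_1,\dots,B_{n_0}$ be slabs of equal $\nu$-measure, defined by thresholds on $z_1$, that partition $\R^{\td}$.

\begin{lemma}[Combining seeds]\label{l:combine}
Let $m$ be as in Theorem~\ref{t:main}, and suppose an encoder $E$ and a single-mode family $S$ satisfy
\begin{equation}\label{e:avg}
\sup_\theta\Big|\E_{x\sim\mu}f_\theta(x,E(x))-\E_{\omega,z}f_\theta(S(\omega,z),z)\Big|\le\epsilon/2 .
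\end{equation}
Then there are seeds $\omega_1,\dots,\omega_m$ and indices $i(k)\in[m]$ such that the generator defined by $G(z)=S(\omega_{i(k)},z)$ for $z\in B_k$ has at most $m$ modes and $\val(G,E)\le3\epsilon/4$.
\end{lemma}
\begin{proof}
Discard the null set of seeds whose content is not constant, and apply Lemma~\ref{l:quad} to $h_\theta(\omega)=\Delta^{-1}\E_zf_\theta(S(\omega,z),z)$. If $C$ is large enough, $\Delta\sum_iw_ih_\theta(\omega_i)$ is within $\epsilon/8$ of $\E_{\omega,z}f_\theta(S(\omega,z),z)$ for all $\theta$.

Draw the $i(k)$ independently from $w$. Then
\[
\E_zf_\theta(G(z),z)=\sum_{k}\int_{B_k}f_\theta(S(\omega_{i(k)},z),z)\,d\nu(z)
\]
is a sum of independent terms in $[-\Delta/n_0,\Delta/n_0]$, and its mean is $\Delta\sum_iw_ih_\theta(\omega_i)$. By Hoeffding's inequality it deviates from its mean by more than $\epsilon/16$ with probability at most $2\exp(-n_0\epsilon^2/(512\Delta^2))$. By the choice of $n_0$, some outcome has no such deviation on an $\epsilon/(32LL_\phi)$-net. For this outcome the deviation is at most $\epsilon/8$ on all of $\Theta$.
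\end{proof}

It remains to construct $E$ and $S$. We describe them as \emph{programs}. A program is a sequence of instructions ``if $\alpha\ge0$ then apply $A$'', where the affine function $\alpha$ and the affine map $A$ involve a bounded number of real registers. For example, if $0\le t<2^{a+1}$, then the instructions ``if $t\ge\beta$ then $t\leftarrow t-\beta$'' for $\beta=2^a,2^{a-1},\dots$ scan the binary digits of $t$. Each of them can also record its digit or update other registers. Thus rounding and taking fractional parts cost $O(1)$ instructions per digit.

\begin{lemma}[From programs to networks]\label{l:sim}
For every program of length $k$, every distribution of its input and every $\delta>0$, some ReLU network of size $O(k)$ agrees with the program with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
For $B>0$, the quantity $\chi=(1+B\alpha)_+-(B\alpha)_+$ equals $1$ if $\alpha\ge0$ and $0$ if $\alpha\le-1/B$. If $A$ would add the amount $v$ to a register, add $(v-B(1-\chi))_+-(-v-B(1-\chi))_+$ to it. This equals $\chi v$ when $\chi\in\{0,1\}$ and $|v|\le B$. On each fixed input the resulting network is exact for all large $B$, so the probability of disagreement tends to $0$ as $B\to\infty$.
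\end{proof}

\begin{lemma}[Between bits and Gaussians]\label{l:codec}
Let $0<\gamma\le1/2$, and let $g\sim\nu$ and $g_0\sim N(0,1)$ be independent. There are $q=O(\td\log(\td/\gamma))$ and maps $J,\hat J:\R^{\td+1}\to\{0,1\}^q$ and $\Psi:\{0,1\}^q\to[-q,q]^{\td}$ such that $J(g,g_0)$ is uniform,
\[
\E\|\Psi(J(g,g_0))-g\|_2\le\gamma,\qquad\Pr[\hat J(g,g_0)\ne J(g,g_0)]\le\gamma,
\]
and $\Psi$ and $\hat J$ are computed by programs of length $O(q)$.
\end{lemma}
\begin{proof}
Group the coordinates of $g$ in pairs, using $g_0$ only if $\td$ is odd. Each pair equals $R(\cos2\pi v,\sin2\pi v)$ with $R=\sqrt{-2\log u}$, where $u,v$ are independent and uniform on $(0,1)$. Let $k=\lceil2\log_2(13\td/\gamma)\rceil$ and $h=2^{-k}$. Let $J$ list the first $k$ binary digits of $u$ and of $v$ for each pair. It is uniform, and has length $q=2k\lceil\td/2\rceil$.

\emph{The program for $\Psi$.} For each pair, form $\bar u=h(\lfloor u/h\rfloor+1)\in[h,1]$ from the digits and run three loops.
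\begin{enumerate}
\item Start from $(w,s)=(\bar u,0)$. For $\beta=2^k,2^{k-1},\dots,h$: if $we^{\beta/2}\le1$, set $(w,s)\leftarrow(we^{\beta/2},s+\beta)$. The final value $s_0$ of $s$ is $-2\log\bar u$ rounded down to a multiple of $h$.
\item Start from $\rho=0$. For the same $\beta$: if $s\ge2\beta\rho+\beta^2$, set $(s,\rho)\leftarrow(s-2\beta\rho-\beta^2,\rho+\beta)$. Since $s=s_0-\rho^2$ throughout, the final $\rho$ is $\sqrt{s_0}$ rounded down to a multiple of $h$.
\item Start from the vector $(\rho,0)$. For $j=1,\dots,k$: if digit $j$ of $v$ is $1$, rotate by $2\pi2^{-j}$.
\end{enumerate}
Each $\beta$ is a constant, so all tests and updates are affine. We have $\rho\le\sqrt{2k}\le q$. Also $0\le R^2-s_0\le2\log(\bar u/u)+h\le3h/u$, so $0\le R-\rho\le\sqrt{3h/u}+h$. The angle is off by at most $2\pi h$. The expected error of a pair is therefore at most $2\sqrt{3h}+h+2\pi h\E R\le13\sqrt h\le\gamma/\td$.

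\emph{The program for $\hat J$.} Let $k'$ be a large constant multiple of $k$, and let $h'=2^{-k'}$. For $j=1,\dots,k'$, rotate the pair by $-2\pi2^{-j}$ if the result has non-negative second coordinate. Almost surely, the outcomes of these tests are the digits of $v$, and the final first coordinate is $\rho=R\cos\alpha$ with $0\le\alpha<2\pi h'$. Assume $R\le k'$, which fails with probability at most $h'$. Scan the digits $\beta=2^{k'},\dots,h'$ of $\rho$, and at each non-zero digit update $(\rho',s)\leftarrow(\rho'+\beta,s+2\beta\rho'+\beta^2)$, starting from $(0,0)$. This gives $s=\rho'^2$ with $|\rho'-R|=O(k'h')$. Then scan the same digits of $s$, and at each non-zero digit multiply $\hat u$ by $e^{-\beta/2}$, starting from $\hat u=1$.

The functions $e^{-t^2/2}$ and $e^{-t/2}$ are $1$-Lipschitz on $[0,\infty)$, so $|\hat u-u|=O(k'h')$. Scanning $\hat u$ thus yields the first $k$ digits of $u$ unless $u$ is within $O(k'h')$ of a multiple of $h$. The total failure probability for the pair is $O(k'h'/h)$, which is at most $h\le\gamma/\td$ by the choice of $k'$.
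\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:combine} it suffices to construct, without reference to the class, an $\epsilon$-white encoder and a single-mode family satisfying \eqref{e:avg}.

\medskip\noindent\emph{Setting (a).} Let $E$ read the noised pixels. Let $\omega\sim P$, and let $S(\omega,z)$ be $\omega$ with $z$ written into those pixels. Then $(S(\omega,z),z)$ has the same law as $(x,E(x))$, and $E$ is $0$-white.

\medskip\noindent\emph{Setting (b).} Say the distinguished pixels are the first $\td$. Let $\delta$ be a small absolute constant times $\epsilon/\Delta$, let $s=\delta/\td$, and apply Lemma~\ref{l:codec} with $\gamma=s^3$. Write $[g]$ for the coordinatewise rounding of $g$ down to $s\mathbb Z$. Let $y\sim P$, $g,z\sim\nu$, $g_0\sim N(0,1)$, and let $\xi,\xi'$ be uniform on $[0,1)^{\td}$, all independent.

Averaging the standard normal density $\varphi$ over intervals of length $s$ changes it by at most $s\int|\varphi'|\le s$ in $L^1$. Hence
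\begin{equation}\label{e:dither}
\TV([g]+s\xi,\ g)\le\td s=\delta .
\end{equation}
By \eqref{e:dither}, the probability that some coordinate of $g$ lies within $s^2$ of $s\mathbb Z$ is at most $2\td s+\delta$. By Markov's inequality, $\|\Psi(J(g,g_0))-g\|_2\ge s^2$ with probability at most $s$. So
\begin{equation}\label{e:round}
\Pr\big[[\Psi(J(g,g_0))]\ne[g]\big]\le4\delta .
\end{equation}

Identify $\{0,1\}^q$ with $\{0,\dots,2^q-1\}$. Every image has a unique representation $x=X(c(x),j,t)$ with $j\in\{0,1\}^q$ and $t\in[0,1)^{\td}$, where
\[
X(y,j,t)=y+\frac1M\big(2^{-q}(j+t_1),\,t_2,\dots,t_{\td},\,0,\dots,0\big).
\]
Define $E_0(x)=[\Psi(j)]+st$. Let $\mu_M$ be the law of $X(y,J(g,g_0),\xi)$. It arises from $\mu$ by averaging the conditional density of the first $\td$ pixels over grid cubes of side $1/M$. Such averages converge in $L^1$ for each value of the other pixels, so $\TV(\mu_M,\mu)\to0$ by dominated convergence. Choose $M_0$ so that, for $M\ge M_0$, we have $\TV(\mu_M,\mu)\le\delta$ and $\mu(\max_{i\le\td}|x_i|\ge M)\le\delta$.

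When $\max_{i\le\td}|x_i|<M$, the value $E_0(x)$ is computed by a program of length $O(\td\log(2M)+q+\td\log(q/s))$. Lemma~\ref{l:sim} gives a ReLU network $E$ of the claimed size with $\mu(E\ne E_0)\le2\delta$.

Take the seed $\omega=(y,\xi',g_0)$, and let
\[
S(\omega,z)=X\Big(y,\ \hat J([z]+s\xi',g_0),\ \frac{z-[z]}{s}\Big).
\]
Its content is always $y$, so $S$ is a single-mode family. Write $\approx$ when two laws are within total variation distance $O(\delta)$. Then
\begin{align*}
(x,E(x))&\approx\big(X(y,J(g,g_0),\xi),\ [\Psi(J(g,g_0))]+s\xi\big)\\
&\approx\big(X(y,\hat J(g,g_0),\xi),\ [g]+s\xi\big)\\
&\approx\big(X(y,\hat J([g]+s\xi',g_0),\xi),\ [g]+s\xi\big)=\big(S(\omega,[g]+s\xi),\ [g]+s\xi\big)\\
&\approx(S(\omega,z),z).
\end{align*}
The first step replaces $E$ by $E_0$ and then $\mu$ by $\mu_M$. The second uses \eqref{e:round} and Lemma~\ref{l:codec}. The third uses \eqref{e:dither} to replace $g$ by $[g]+s\xi'$, which has the same rounding. The fourth uses \eqref{e:dither} again, together with the independence of $[g]+s\xi$ and $\omega$. So the left side of \eqref{e:avg} is $O(\Delta\delta)\le\epsilon/2$. Applying $c$ to the first component gives $(c(x),E(x))\approx(y,z)$, so $E$ is $\epsilon$-white.

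\medskip\noindent\emph{Setting (c).} Let $\delta=\epsilon/(8(\Delta+KL_\phi))$ and apply Lemma~\ref{l:codec} with $\gamma=\delta$. Then $q=O(\td\ell)$, so for large $C$ the hypothesis gives $\kappa(r)\le\delta^22^{-q}$. Let $A=1/(r\delta^2)$, and draw $a$ and $b$ independently and uniformly from $[0,A]^d$ and $[0,1]$. Let $H(x)$ consist of the first $q$ binary digits of the fractional part of $\langle a,x\rangle+b$.

Fix $x,x'$ with $|x_i-x_i'|\ge r$ for some $i$. The fractional part $t$ of $\langle a,x\rangle+b$ is independent of $a$. Given $t$ and all $a_j$ with $j\ne i$, the variable $t+\langle a,x'-x\rangle$ is uniform on an interval of length at least $\delta^{-2}$. Its fractional part therefore has density at most $1+\delta^2$, and $\Pr_{a,b}[H(x)=H(x')]\le(1+\delta^2)2^{-q}$.

Let $\pi_y$ be the conditional law of $H(x)$ given $c(x)=y$. Its collision probability is $\|\pi_y\|_2^2$, so Cauchy--Schwarz gives
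\[
\E_{a,b}\E_y\,4\,\TV(\pi_y,\mathrm{Unif})^2\le\E_{a,b}\E_y\big(2^q\|\pi_y\|_2^2-1\big)\le2^q\kappa(r)+\delta^2\le2\delta^2 .
\]
Fix $a,b$ with $\E_y\TV(\pi_y,\mathrm{Unif})\le\delta$. The map $\Psi\circ H$ is one affine unit with $d+1$ weights, followed by a program of length $O(\log(dA+1)+q)$. Lemma~\ref{l:sim} gives a ReLU network $E$ of the claimed size with $\mu(E\ne\Psi\circ H)\le\delta$.

Draw $x\sim\mu$ and put $y=c(x)$. A maximal coupling conditional on $y$ gives a uniform $U\in\{0,1\}^q$, independent of $y$, with $\Pr[U\ne H(x)]\le\delta$. Using fresh randomness, draw $z$ from the conditional law of $g$ given $J(g,g_0)=U$. Then $z\sim\nu$ is independent of $y$, and
\[
\Pr[E(x)\ne\Psi(U)]\le2\delta,\qquad\E\|\Psi(U)-z\|_2\le\delta .
\]
Thus $E$ is $\epsilon$-white, with $\nu'$ the law of $\Psi(U)$. Moreover, for every $\theta$,
\begin{equation}\label{e:couple}
|\E f_\theta(x,E(x))-\E f_\theta(x,z)|\le4\Delta\delta+KL_\phi\delta\le\epsilon/2 .
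\end{equation}

Every probability kernel into $\R^d$ can be realized as a measurable function of its argument and an independent uniform variable $u\in[0,1]$ \citep[Lemma~3.22]{kallenberg}. Apply this to the law of $x$ given $(y,z)$. With the seed $\omega=(y,u)$, which is independent of $z$, we obtain $S$ such that $(S(\omega,z),y,z)$ has the law of $(x,y,z)$. In particular $c(S(\omega,z))=y$ almost surely, so $S$ is a single-mode family by Fubini's theorem. Now \eqref{e:couple} gives \eqref{e:avg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
With $\delta$ as in setting (c), let $c$ round down to a grid of side at most $\delta/\sqrt d$. The conditional laws of $\mu$ on cells of positive mass are atomless, so $\kappa(r)\to0$ and the construction of setting (c) applies. Since $\|x-y\|_2\le\delta$, replacing $f_\theta(x,z)$ by $f_\theta(y,z)$ in \eqref{e:couple} gives an error of at most $4\Delta\delta+2KL_\phi\delta\le\epsilon/2$. Apply Lemma~\ref{l:combine} with $\omega=y$ and $S(\omega,z)=\omega$.
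\end{proof}

\subsection{Representability results}

\begin{theorem}\label{t:rep}
In settings (a) and (b) and in Corollary~\ref{c:finite}, there is a ReLU network $\tilde G$ of size $O(md+n_0+\td\log(2\td\Delta/\epsilon))$ with $\nu(\tilde G\ne G)\le\epsilon/(8\Delta)$ and $\val(\tilde G,E)\le\epsilon$.
\end{theorem}
\begin{proof}
A program finds the slab containing $z$, and sets an indicator for its seed, in $O(n_0)$ instructions. A seed has $O(d)$ coordinates, so loading the selected one takes $O(md)$ instructions. In setting (a) and in the corollary, evaluating $S$ takes $O(d)$ more. In setting (b), rounding $z$ and evaluating $\hat J$ and $X$ take $O(d+\td\log(2\td\Delta/\epsilon))$ instructions, provided $\|z\|_\infty\le16\td\Delta/\epsilon$. This condition fails with probability at most $\epsilon/(16\Delta)$. Apply Lemma~\ref{l:sim} with failure probability $\epsilon/(16\Delta)$. Passing from $G$ to $\tilde G$ adds at most $\epsilon/4$ to the bound of Lemma~\ref{l:combine}.
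\end{proof}

\subsection{Optimality results}

\begin{proof}[Proof of Theorem~\ref{t:lower}(i)]
Set
\[
t=\Lambda m^{-1/p},\qquad k=\min\{m,\lfloor p\log_2(2+t)\rfloor\},\qquad b=\lceil2m/k\rceil,\qquad n=kb\in[2m,3m].
\]
The atoms of $P$ have mass at most $1/(2n)$. We can therefore remove $n-1$ sets of mass in $[1/(2n),1/n]$ one at a time, and obtain a Borel partition $A_1,\dots,A_n$ of $\R^d$ with $P(A_i)\ge1/(2n)$ for all $i$.

We need a standard embedding of Kashin type: there are $\sigma_1,\dots,\sigma_{64b}\in\{\pm1\}^b$ with
\begin{equation}\label{e:kashin}
\frac1{64b}\sum_l|\langle\sigma_l,u\rangle|\ge\frac14\|u\|_2\qquad\text{for all }u\in\R^b .
\end{equation}
To see this, choose the $\sigma_l$ at random. For a unit vector $u$, the left side has mean at least $1/\sqrt3$ by Khintchine's inequality. By symmetrization and contraction, the expected supremum over unit vectors of its shortfall from the mean is at most $2\E\|\frac1{64b}\sum_l\sigma_l\|_2\le1/4$. Since $1/\sqrt3-1/4>1/4$, some choice satisfies \eqref{e:kashin}.

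Let $\chi_1,\dots,\chi_N\in\{\pm1\}^n$ list the vectors $(\pm\sigma_l,\dots,\pm\sigma_l)$, over all $l$ and all choices of the $k$ signs. Here $N=64b2^k\le192m2^k$. Let $\rho=\frac12N^{-1/p}$. By volume, the unit ball of $\R^p$ contains points $\theta_1,\dots,\theta_N$ at mutual distance at least $2\rho$. Define $D_\theta=f_\theta/L_\phi$ by
\[
f_\theta(x,z)=\Delta\min\{1,\Lambda\rho\}\sum_{j=1}^N\Big(1-\frac{\|\theta-\theta_j\|_2}{\rho}\Big)_+\chi_j(i)\qquad\text{when }c(x)\in A_i .
\]
The bumps are non-zero on disjoint open balls. Hence $|f_\theta|\le\Delta$, and $f_\theta$ is $\Delta\Lambda$-Lipschitz in $\theta$, so this is a $(p,L)$-class.

Let $G$ have at most $m$ modes, and put $v_i=P(A_i)-\Pr[c(G(z))\in A_i]$. At least $n-m\ge n/2$ coordinates of $v$ are at least $1/(2n)$. Split $v$ into blocks $v^1,\dots,v^k\in\R^b$, and let $u_a\le b$ count such coordinates in block $a$. By \eqref{e:kashin},
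\[
\max_j\langle\chi_j,v\rangle=\max_l\sum_a|\langle\sigma_l,v^a\rangle|\ge\frac14\sum_a\frac{\sqrt{u_a}}{2n}\ge\frac{\sum_au_a}{8n\sqrt b}\ge\frac1{16}\sqrt{\frac k{3m}} .
\]
Also $\Lambda\rho\ge t/(384(2+t))$. Evaluating the objective at the points $\theta_j$ gives
\[
\val(G,E)=\Omega\left(\Delta\,\frac t{2+t}\,\min\left\{1,\sqrt{\frac{p\log(2+t)}m}\right\}\right).
\]
For $t\ge1$ this is $\Omega(\Delta\min\{1,\cR(m)\})$. For $t<1$ it is $\Omega(\Delta t\sqrt{p/m})$, because $m\ge p$, and $t\sqrt{p/m}\ge\cR(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(ii)]
Let $\mu$ be the law of $te_i$, where $e_i$ is a uniformly random standard basis vector and $t$ is independent and uniform on $[0,1]$. Since $\|te_i-t'e_j\|_\infty\ge|t-t'|$, we have $\kappa(r)\le2r$. Suppose $E$ has size $W$ and satisfies the conclusion of Theorem~\ref{t:main}(c). A class may consist of a single discriminator that ignores $x$, so
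\[
|\E\psi(E(x))-\E\psi(z)|\le\epsilon\qquad\text{for every $K$-Lipschitz }\psi:\R^{\td}\to[0,1].
\]

First take $\psi(z)=(1-\|z-E(0)\|_2)_+$, for which $\E\psi(z)\le1/2$. The network reads at most $W$ pixels, so $E(x)=E(0)$ with probability at least $1-W/d$. Hence $W\ge d/4$.

Next, along a line each non-constant ReLU unit at most doubles the number of intervals on which the network is affine. So $F=E(\mathrm{supp}\,\mu)$ is covered by $d2^W$ lines. Take $\psi(z)=\min\{1,K\,\mathrm{dist}(z,F)\}$. Then $\E\psi(z)\le\epsilon$, so $z$ lies within $\eta=2\epsilon/K$ of $F$ with probability at least $1/2$. With $k=\td-1$, the $\eta$-neighborhood of a line has $\nu$-measure at most $\eta^k2^{-k/2}/\Gamma(k/2+1)\le(e\eta^2/k)^{k/2}$. Using $\log_2(2d)\le d\le4W$, we get
\[
5W\ge W+\log_2(2d)\ge\frac k2\log_2\frac{kK^2}{4e\epsilon^2}\ge\frac k6\log_2\frac{\td K}{\epsilon} .
\]
The last step holds because $Y=kK^2/\epsilon^2$ satisfies $Y\ge\td K/\epsilon$ and $Y\ge64$, and the latter implies $Y/(4e)\ge Y^{1/3}$. Together with $W\ge d/4$, this proves the claim.
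\end{proof}

\end{document}
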